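# A short proof of convergence for the bag of little fast and robust bootstraps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basiri, Ollila and Koivunen showed that the replicas of their bootstrap for large scale data have the same limiting distribution as the estimator computed from all the data. We give a short proof that cites no bootstrap theorem. It has two ingredients: a replica is exactly a linearly corrected difference quotient of the fixed-point map, and the bootstrap process is exactly an integral of ordinary empirical processes. The proof covers every Donsker class and every growth rate of the bag size, and it does not need the measurability hypothesis of the original statement. We also show that the smoothness assumed of the fixed-point map has to include smoothness in the data.

## I. Introduction

Data sets too large for one machine still call for confidence intervals, and the conventional bootstrap is an expensive way to obtain them. Each resample is as large as the data, and each requires the estimator to be computed again. The bag of little bootstraps (BLB) [2] removes the first cost, and the fast and robust bootstrap (FRB) [3] removes the second. Basiri, Ollila and Koivunen [1] combined the two in the BLFRB method. Their main result, [1, Theorem IV.1], states that the replicas in a single bag reproduce the limiting distribution of the estimator.

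The proof in [1] is a chain of four cited results:

1. the bootstrap central limit theorem for Donsker classes with arbitrary resample size [4, Theorem 3.6.3], which extends a theorem of Giné and Zinn [5];
2. the conditional delta method [6, Theorem 23.9];
3. a lemma from the analysis of BLB;
4. the FRB expansion [3], which compares a replica with the fully iterated bootstrap estimate.

Most of the work lies in the first result, whose proof uses symmetrization, Poissonization and multiplier inequalities. The later analysis of the subsampled double bootstrap [7] rests on the same theorem.

In this paper we use none of the four. One elementary inequality bounds the bootstrap process by the ordinary empirical process, uniformly in the resample size. Lindeberg's theorem identifies the limit, and the fixed-point equation transfers it to the replicas. There is no symmetrization or Poissonization, no conditional weak convergence in function space, and no fully iterated bootstrap estimate.

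The devices have precedents. Our inequality is a variant of the classical multiplier inequality ([8], [4, Lemma 2.9.1]), which Præstgaard and Wellner [9] adapted to exchangeable weights. Its closest relative is the bound of Han and Wellner [10, Theorem 1], which already allows dependent weights. The version below needs neither the cutoff index of the classical inequality nor the concave majorant of [10]. The Lindeberg step is the usual one for a bootstrapped mean [6, Theorem 23.4]. Deducing conditional convergence from two replicas is Hoeffding's idea [11], and Bücher and Kojadinovic [12] pointed out its advantage when continuous mapping theorems are applied.

Section II recalls BLB and FRB. Section III describes the BLFRB replica and the hypotheses. Section IV states the results and Section V concludes. All proofs are in the Appendix.

## II. Related bootstrap methods

Let $X_1,X_2,\dots$ be i.i.d. with law $P$, and put
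$$\mathbb P_k=\frac1k\sum_{i\le k}\delta_{X_i},\qquad \mathbb G_k=\sqrt k\,(\mathbb P_k-P).$$
The parameter is $\theta=\phi(P)\in\mathbb R^d$ and its estimator is $\hat\theta_n=\phi(\mathbb P_n)$.

### A. Bag of little bootstraps

A bag consists of $b\le n$ of the $n$ observations, selected without replacement and independently of their values. It is therefore an i.i.d. sample from $P$, and we label it $X_1,\dots,X_b$. A resample is given by weights $(n_1^*,\dots,n_b^*)\sim\mathrm{Multinomial}(n;1/b,\dots,1/b)$, independent of the data. Write
$$\hat\theta_{n,b}=\phi(\mathbb P_b),\qquad \mathbb P^*=\frac1n\sum_{i\le b}n_i^*\delta_{X_i},\qquad \mathbb G^*=\sqrt n\,(\mathbb P^*-\mathbb P_b).$$
BLB stores only $b$ points per bag, but it evaluates $\phi(\mathbb P^*)$ for every resample.

### B. Fast and robust bootstrap

FRB applies to estimators that solve a system of fixed-point (FP) equations,
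$$\phi(\mu)=\mathcal Q(\phi(\mu);\mu),\tag{1}$$
where $\mu$ is $P$ or an empirical measure. For each resample it takes one step of the iteration and applies a linear correction. The correction uses the Jacobian $\nabla\mathcal Q$ of $\mathcal Q$ in its first argument.

## III. Fast and robust bootstrap within a bag

The BLFRB replica of [1] is
$$\hat\theta^{R*}_{n,b}=\hat\theta_{n,b}+\big[I-\nabla\mathcal Q(\hat\theta_{n,b};\mathbb P_b)\big]^{-1}\big(\mathcal Q(\hat\theta_{n,b};\mathbb P^*)-\hat\theta_{n,b}\big).\tag{2}$$

As in [1], measures are viewed as functions on a $P$-Donsker class $\mathcal F$. Thus $\mathbb G_k\rightsquigarrow\mathbb G_P$ in $\ell^\infty(\mathcal F)$, where $\rightsquigarrow$ denotes weak convergence and $\mathbb G_P$ is a tight $P$-Brownian bridge. Convergence of measures refers to the norm $\|h\|_{\mathcal F}=\sup_{f\in\mathcal F}|h(f)|$.

Let $\mathbb D_0\subset\ell^\infty(\mathcal F)$ be a subspace that carries the law of $\mathbb G_P$. Hadamard differentiability of $\phi$ at $P$ tangentially to $\mathbb D_0$ means that
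$$[\phi(P+\varepsilon_jh_j)-\theta]/\varepsilon_j\to\phi'(h)\quad\text{whenever }\varepsilon_j\to0,\ h_j\to h\in\mathbb D_0,$$
with $\phi'$ continuous and linear. Here and below, arguments are restricted to the domain of the map concerned.

The theorem in [1] assumes that the FP equations are smooth, without defining the term. We need only the following two properties, and call (1) *smooth* when they hold.

**(S1)** $\nabla\mathcal Q$ exists near $(\theta,P)$ and is continuous at that point, and $A=I-\nabla\mathcal Q(\theta;P)$ is nonsingular.

**(S2)** There is a continuous linear map $L:\mathbb D_0\to\mathbb R^d$ such that
$$\frac{\mathcal Q(t_j;\mu_j+\varepsilon_jh_j)-\mathcal Q(t_j;\mu_j)}{\varepsilon_j}\to L(h)$$
whenever $(t_j,\mu_j)\to(\theta,P)$, $\varepsilon_j\to0$ and $h_j\to h\in\mathbb D_0$.

Nonsingularity of $A$ says that the correction in (2) exists at the population level. The other requirements hold for every $\mathcal Q$ that is continuously differentiable near $(\theta,P)$. In that case the quotient in (S2) equals $\int_0^1\partial_\mu\mathcal Q(t_j;\mu_j+u\varepsilon_jh_j)h_j\,du$, which tends to $\partial_\mu\mathcal Q(\theta;P)h$.

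## IV. Statistical properties

We write $\mathrm E_*$ for the average over the weights with the data held fixed. As usual, the observations and weights are coordinates of a product space, and expectations and probabilities are outer ones where necessary. Limits are taken along any sequence with $b\to\infty$ and $b\le n$.

### A. Statistical convergence

**Theorem IV.1** ([1, Theorem IV.1]). *Let $\mathcal F$ be $P$-Donsker. Let $\phi$ be Hadamard differentiable at $P$ tangentially to $\mathbb D_0$ and solve a smooth system of FP equations. Then, with $W=A^{-1}L(\mathbb G_P)$,*
$$\sqrt n\,(\hat\theta_n-\theta)\rightsquigarrow W\qquad\text{and}\qquad T^*:=\sqrt n\,(\hat\theta^{R*}_{n,b}-\hat\theta_{n,b})\rightsquigarrow W.$$
*The second limit also holds conditionally on the data: $\mathrm E_*g(T^*)\to\mathrm Eg(W)$ in probability for every bounded continuous $g$.*

The proof is in the Appendix. The statement in [1] also assumes that the classes
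$$\mathcal F_\delta=\{f-g:\ f,g\in\mathcal F,\ \rho(f-g)<\delta\},\qquad \rho(f)^2=P(f-Pf)^2,$$
are measurable. We do not use that assumption.

### B. Smoothness in the data

One might try to read "smooth" as referring to the parameter alone, that is, as (S1). The next result determines when that reading is possible. It plays no part in the proof of Theorem IV.1.

**Theorem IV.2.** *Omit (S2) from the hypotheses of Theorem IV.1.*

*(a) If $n/b$ is bounded, the conclusions still hold, with $W=\phi'(\mathbb G_P)$.*

*(b) If $n/b$ is unbounded, there is an example satisfying the remaining hypotheses, with $\mathcal F$ a single function, in which $\sqrt n(\hat\theta_n-\theta)\rightsquigarrow N(0,1)$ but $\Pr(T^*=0)\to1$ along a subsequence.*

The method in [1] uses $b=\lfloor n^\gamma\rfloor$ with $0.6\le\gamma\le0.9$, which falls under (b). Its smoothness hypothesis must therefore cover the data as well as the parameter. The BLB and BLFRB replicas coincide in the example, so Hadamard differentiability at the single point $P$ is not sufficient for BLB either.

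## V. Conclusion

Convergence of BLFRB follows from the ordinary Donsker property, a fourth moment bound for a binomial variable and Lindeberg's theorem. The replica and the estimator have the same limit because both are expressed through the same difference quotient of the fixed-point map.

## Appendix

Besides classical probability, we use three textbook facts from [4]. None of them concerns resampling.

**(F1)** *The Donsker property in mean* [4, Lemmas 2.3.9 and 2.3.11]. A Donsker class is totally bounded for $\rho$, and
$$\sup_k\mathrm E\|\mathbb G_k\|_{\mathcal F}<\infty,\qquad \lim_{\delta\downarrow0}\limsup_k\mathrm E\|\mathbb G_k\|_{\mathcal F_\delta}=0.$$

**(F2)** *The weak convergence criterion* [4, Theorems 1.5.4 and 1.5.7]. Bounded processes on a totally bounded semimetric space converge weakly to a tight limit if their finite-dimensional distributions converge and they are asymptotically uniformly equicontinuous in probability.

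**(F3)** *Extended continuous mapping* [4, Theorem 1.11.1]. Let $Y_n\rightsquigarrow Y$, where $Y$ is tight and takes values in a set $S$. Suppose that $g_n(y_n)\to g(y)$ whenever $y_n\to y\in S$, also along subsequences. Then $g_n(Y_n)\rightsquigarrow g(Y)$.

Two lemmas prepare the proof of Theorem IV.1.

**Lemma 1.** *Let $\mathcal H$ be a class of $P$-integrable functions with $\mathrm E\|\mathbb G_k\|_{\mathcal H}\le M<\infty$ for all $k$. Then, for all $b\le n$,*
$$\mathrm E\|\mathbb G^*\|_{\mathcal H}\le6\sqrt{M\,\mathrm E\|\mathbb G_b\|_{\mathcal H}}.$$

**Proof of Lemma 1.** Put $\lambda=n/b\ge1$ and $w_i=(n_i^*-\lambda)/\sqrt\lambda$. A binomial variable with mean $\lambda$ has fourth central moment at most $3\lambda^2+\lambda$, so $\mathrm Ew_i^4\le4$.

For $u\ne0$ let $I_u=\{i\le b:\ w_i/u>1\}$. Then $w_i=\int_{\mathbb R}\operatorname{sgn}(u)\,1\{i\in I_u\}\,du$. Since $\sum_iw_i=0$,
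$$\mathbb G^*=\frac1{\sqrt b}\sum_{i\le b}w_i(\delta_{X_i}-P)=\int_{\mathbb R}\operatorname{sgn}(u)\,V_u\,du,\qquad V_u=\frac1{\sqrt b}\sum_{i\in I_u}(\delta_{X_i}-P).\tag{3}$$

We bound $\mathrm E\|V_u\|_{\mathcal H}$ in two ways, each time by first fixing the weights.

- $V_u$ is obtained from $\mathbb G_b$ by integrating out the $X_i$ with $i\notin I_u$. By Jensen's inequality, $\mathrm E\|V_u\|_{\mathcal H}\le m:=\mathrm E\|\mathbb G_b\|_{\mathcal H}$.
- $V_u$ is $\sqrt{|I_u|/b}$ times an ordinary empirical process. Markov's inequality gives $\mathrm E|I_u|\le4b/u^4$, so $\mathrm E\|V_u\|_{\mathcal H}\le M\,\mathrm E\sqrt{|I_u|/b}\le2M/u^2$.

The weights take finitely many values, and for each value the integral in (3) is a finite sum. So the triangle inequality applies even to outer expectations, and
$$\mathrm E\|\mathbb G^*\|_{\mathcal H}\le\int_{\mathbb R}\min\{m,\,2M/u^2\}\,du=4\sqrt{2Mm}\le6\sqrt{Mm}.\qquad\square$$

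Let $\mathbb G^{**}$ and $T^{**}$ be the analogues of $\mathbb G^*$ and $T^*$ for a second, independent weight vector on the same bag.

**Lemma 2.** *If $\mathcal F$ is $P$-Donsker, then $(\mathbb G^*,\mathbb G^{**})$ converges weakly to a pair of independent copies of $\mathbb G_P$.*

**Proof of Lemma 2.** Apply Lemma 1 with $\mathcal H=\mathcal F_\delta$ and $M=2\sup_k\mathrm E\|\mathbb G_k\|_{\mathcal F}$. By (F1) and Markov's inequality, both processes are asymptotically uniformly equicontinuous. By (F2), applied on two disjoint copies of $\mathcal F$, it remains to find the finite-dimensional limits.

Let $f$ be in the linear span of $\mathcal F$. Given the data, $\mathbb G^*f$ is a normalized sum of $n$ centered i.i.d. variables. By the strong law, almost surely, their variance $\mathbb P_b(f-\mathbb P_bf)^2$ tends to $\rho(f)^2$ and $\mathbb P_bf$ stays bounded. Hence, for each $\varepsilon>0$ and each integer $K$, eventually
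$$\mathbb P_b\big[(f-\mathbb P_bf)^2\,1\{|f-\mathbb P_bf|>\varepsilon\sqrt n\}\big]\le4\,\mathbb P_b\big[f^2\,1\{|f|>K\}\big]\to4\,P\big[f^2\,1\{|f|>K\}\big].$$
Letting $K\to\infty$ verifies Lindeberg's condition, so $\mathrm E_*e^{\mathrm i\mathbb G^*f}\to e^{-\rho(f)^2/2}$ almost surely. For $f,g$ in the span, conditional independence and dominated convergence now give
$$\mathrm E\,e^{\mathrm i(\mathbb G^*f+\mathbb G^{**}g)}\to e^{-\rho(f)^2/2}\,e^{-\rho(g)^2/2}.\qquad\square$$

**Proof of Theorem IV.1.** The map $\phi$ is continuous at $P$: for $\mu_j\to P$, use its differentiability with $\varepsilon_j=\|\mu_j-P\|_{\mathcal F}^{1/2}$ and $h=0$. Since $\mathbb P_k\to P$ in probability, $\hat\theta_n$ and $\hat\theta_{n,b}$ tend to $\theta$ in probability.

Define the difference quotient
$$D_n(t,\mu,h)=\sqrt n\,\big[\mathcal Q(t;\mu+h/\sqrt n)-\mathcal Q(t;\mu)\big].$$
By (S1) and the mean value theorem in each coordinate, $\mathcal Q(\hat\theta_n;P)-\mathcal Q(\theta;P)=J_n(\hat\theta_n-\theta)$, where $J_n\to\nabla\mathcal Q(\theta;P)$ in probability. With probability tending to one, (1) and (2) therefore give the identities
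$$\sqrt n\,(\hat\theta_n-\theta)=[I-J_n]^{-1}\,D_n(\hat\theta_n,P,\mathbb G_n),\tag{4}$$
$$T^*=\big[I-\nabla\mathcal Q(\hat\theta_{n,b};\mathbb P_b)\big]^{-1}\,D_n(\hat\theta_{n,b},\mathbb P_b,\mathbb G^*).\tag{5}$$

In both lines the matrix tends to $A^{-1}$ in probability. In both lines the argument of $D_n$ converges weakly to $(\theta,P,\mathbb G_P)$, by Slutsky's lemma together with the Donsker property in (4) and Lemma 2 in (5). By (S2) and (F3), both left-hand sides converge weakly to $W$.

The same argument, applied to the pair in Lemma 2, shows that $(T^*,T^{**})$ converges weakly to two independent copies of $W$. Let $g$ be bounded and continuous, and subtract a constant so that $\mathrm Eg(W)=0$. Then
$$\mathrm E\big[(\mathrm E_*g(T^*))^2\big]=\mathrm E\big[\mathrm E_*\{g(T^*)g(T^{**})\}\big]\le\mathrm E\big[g(T^*)g(T^{**})\big]\to0.$$
The inequality is subadditivity of outer expectation over the finite sum $\mathrm E_*$, and it is an equality for measurable statistics. This proves the conditional statement. $\square$

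**Proof of Theorem IV.2.** (a) The ordinary delta method gives $\sqrt n(\hat\theta_n-\theta)\rightsquigarrow\phi'(\mathbb G_P)$.

For the replicas, suppose that $\sqrt n(\mu_n-P)\to v\in\mathbb D_0$ and $h_n\to h\in\mathbb D_0$. Put $\nu_n=\mu_n+h_n/\sqrt n$, $t_n=\phi(\mu_n)$ and $s_n=\phi(\nu_n)$. Then $\sqrt n(s_n-t_n)\to\phi'(v+h)-\phi'(v)=\phi'(h)$. By (1), (S1) and the mean value theorem,
$$D_n(t_n,\mu_n,h_n)=\sqrt n\,(s_n-t_n)-\sqrt n\,\big[\mathcal Q(s_n;\nu_n)-\mathcal Q(t_n;\nu_n)\big]\to A\phi'(h).\tag{6}$$

By Prohorov's theorem, every subsequence has a further subsequence along which $n/b$ converges and $(\sqrt{n/b}\,\mathbb G_b,\mathbb G^*,\mathbb G^{**})$ has a tight weak limit. The components of this limit lie in $\mathbb D_0$. Hence (5), (6), (F3) and Lemma 2 show that $(T^*,T^{**})$ converges weakly to two independent copies of $\phi'(\mathbb G_P)$. The conditional statement follows as before.

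(b) Choose a subsequence $(n_j,b_j)$ with $b_j/n_j\le j^{-6}$, so sparse that the sets
$$U_j=\{x:\ 1/j\le\sqrt{b_j}\,|x|\le j\}$$
are disjoint. For $x\in U_j$, let $r(x)$ be $x$ rounded down to a multiple of $j^{-2}b_j^{-1/2}$. Elsewhere let $r(x)=x$. On $U_j$ we have $|r(x)-x|\le|x|/j$, and each $U_j$ is bounded away from zero. Thus $r(0)=0$ and $r'(0)=1$.

Take $P=N(0,1)$ and $\mathcal F=\{f\}$ with $f(x)=x$, and set $\mathcal Q(t;\mu)=\phi(\mu)=r(\mu f)$. Then $\phi$ is Hadamard differentiable at $P$, (S1) holds with $\nabla\mathcal Q=0$, and $\sqrt n(\hat\theta_n-\theta)\rightsquigarrow N(0,1)$. By (2),
$$T^*=\sqrt n\,[r(\mathbb P^*f)-r(\mathbb P_bf)].$$

Along the subsequence, $Y=\sqrt b\,\mathbb P_bf$ is standard normal, and $Y^*=\sqrt b\,\mathbb P^*f$ satisfies $\mathrm E(Y^*-Y)^2\le b/n\le j^{-6}$. With probability tending to one, we therefore have $1/j<|Y|<j$ and $|Y^*-Y|<j^{-5/2}$, while $Y$ is farther than $j^{-5/2}$ from every multiple of $j^{-2}$. On this event $\mathbb P_bf$ and $\mathbb P^*f$ lie in the same rounding cell of $U_j$, so $T^*=0$. $\square$
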